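# Which panel regressions preserve the null distribution of the Lagrange multiplier test for cross-section independence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large panels, the Lagrange multiplier statistic for cross-section independence has been found to have the same null limit after several different regressions. This paper determines how far that coincidence extends. The design is arbitrary, the errors are heteroskedastic across units and non normal, and the number $K$ of regressors may be any vanishing fraction of the sample size $nT$. We first show that the regression changes each trace of a power of the residual correlation matrix by an explicit deterministic amount, up to $o_p(1)$. It follows that the Lagrange multiplier test and the power enhanced test of Li and Yao keep their null limits for exactly the same designs, namely those for which one nonnegative index tends to zero. For all other designs both tests over-reject. We then give feasible corrected tests, valid for $K=o(nT)$ under a leverage bound, and compute their local power. The orders $K=o(n)$ for the original tests and $K=o(nT)$ for the corrected tests are both sharp.

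## 1 Introduction

We study the linear panel regression
$$y_{it}=\mu_i+x_{it}'\beta+\nu_{it},\qquad 1\le i\le n,\quad 1\le t\le T,\tag{1.1}$$
with unit effects $\mu_i$ and $K$ exogenous regressors. No structure is imposed on the design, and $K$ may grow. Model (1.1) thus contains the pooled fixed effects model ($K$ fixed), the model with $k$ unit-specific slopes ($K=nk$), time effects ($K=T-1$), group-by-period effects, and combinations of these. The hypothesis under test is
$$H_0:\quad\text{the errors of different units are independent.}$$
All limits are taken in the simultaneous scheme
$$\text{SIM-L:}\qquad n,T\to\infty,\qquad c_T=n/T\to c\in(0,\infty).$$

Let $\hat R$ be the correlation matrix of the OLS residuals. The Lagrange multiplier (LM) test of Breusch and Pagan (1980) uses $\operatorname{tr}\hat R^2$. Under normal errors, its SIM-L limit was obtained by Baltagi, Feng and Kao (2012) for the pooled model, and by Bailey, Jiang and Yao (2021) for unit-specific slopes with normal regressors. Li and Yao (2021) removed normality in the pooled model and introduced a power enhanced test (PET) based on $\operatorname{tr}\hat R^4$. They observed that the three derivations give one and the same limit, and described this as a universality of the LM statistic. Huang, Li and Yao (2023) studied both tests in heterogeneous and dynamic panels.

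Other work shows that the design can matter. Pesaran, Ullah and Yamagata (2008) computed the exact mean of the LM statistic for unit-by-unit regressions with normal errors, and this mean depends on the regressors. Feng et al. (2022) use such a centring without normality. Juodis and Reese (2022) showed that time effects make a different statistic, the CD statistic, diverge. The limit theorems for the LM and PET statistics known to us concern either a pooled regression or unit-by-unit regressions, with a fixed number of regressors.

This leaves a natural question: for which regressions does the universality observed by Li and Yao hold, and what replaces it otherwise?

Our first contribution answers this for $K=o(nT)$. A regression creates correlation among the residuals across units and across periods. We measure the two effects by a single index $\Delta\ge0$. Each of the two tests keeps its null limit if and only if $\Delta\to0$. This always holds when $K=o(n)$, and it already fails for two-way fixed effects.

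Our second contribution is a feasible correction of both tests. It allows a number of regressors of any order below $n^2$, and it needs only $4+\epsilon$ moments of the errors. It costs no local power when no linear combination of units has appreciable leverage.

Section 2 fixes notation and recalls the two tests. Section 3 gives their behaviour under a general design, and Section 4 gives the corrected tests. Examples, including those showing sharpness, are in Section 5. Section 6 concludes, and the proofs are in the Appendix.

## 2 OLS residuals and existing tests

### 2.1 Residuals and leverages

Arrays of size $n\times T$ are viewed as vectors of $\mathbb R^{nT}$. A vector of $\mathbb R^n$ is identified with a diagonal matrix, which acts on arrays from the left. The operator, Frobenius and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Put
$$T_1=T-1,\qquad \tilde c=n/T_1,\qquad Q=I_T-\mathbf 1\mathbf 1'/T .$$

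Let $\mathcal Q$ be the centring map $V\mapsto VQ$. Let $\mathcal P$ be the orthogonal projection onto the span of the centred regressor arrays; we take $K$ to be its rank. Set $\mathcal M=\mathcal Q-\mathcal P$. Write $P_{ij}$ and $M_{ij}$ for the $T\times T$ blocks of $\mathcal P$ and $\mathcal M$, so that unit $i$ has residual vector $\hat\nu_i=\sum_jM_{ij}\nu_j$. Define the $n\times n$ matrices
$$\Pi=\big(\operatorname{tr}P_{ij}/T_1\big),\qquad \Gamma=\big(\|M_{ij}\|_F^2/T_1\big).$$
The leverage of unit $i$ is $\ell_i=\Pi_{ii}$. Since $\mathcal M$ is a projection and $M_{ii}$ has rank at most $T_1$,
$$\sum_i\ell_i=K/T_1,\qquad\sum_j\Gamma_{ij}=1-\ell_i,\qquad\Gamma_{ii}\ge(1-\ell_i)^2.\tag{2.1}$$

The matrix $\hat R$ has entries $\hat\nu_i'\hat\nu_j/(\|\hat\nu_i\|\|\hat\nu_j\|)$. We write $R$ for the same matrix computed from the centred errors $Q\nu_i$.

### 2.2 The tests $LM_e$ and PET

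Set
$$\begin{aligned}
&\Phi_2^w=n(1+\tilde c),&&\omega_2=c_T,\qquad v_2=2c_T,\\
&\Phi_4^w=n(1+6\tilde c+6\tilde c^2+\tilde c^3),&&\omega_4=6c_T(1+c_T)^2+3c_T^2,
\end{aligned}$$
$$v_4^2=8c_T^4+96c_T^3(1+c_T)^2+16c_T^2(3c_T^2+8c_T+3)^2 .$$
Suppose that the standardised errors are i.i.d. with a finite moment of order greater than four. The central limit theorem for sample correlation matrices (Gao et al., 2017; Yin, Zheng and Zou, 2023) then gives, whatever the error law,
$$(\operatorname{tr}R^m-\Phi_m^w+\omega_m)/v_m\xrightarrow{D}N(0,1),\qquad m=2,4.\tag{2.2}$$
The tests of Li and Yao reject for large values of
$$LM_e=\frac{\operatorname{tr}\hat R^2-\Phi_2^w+\omega_2}{v_2},\qquad PET=\frac{\operatorname{tr}\hat R^4-\Phi_4^w+\omega_4}{v_4}.$$

**Remark 2.1.** Li and Yao print $2c_T^2$ in place of the last term of $\omega_4$. For normal errors, $H=R-I$ satisfies $E\operatorname{tr}H^2=n(n-1)/T_1$, $E\operatorname{tr}H^3=n(n-1)(n-2)/T_1^2$ and
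$$E\operatorname{tr}H^4=n(n-1)\Big\{\frac{(n-2)(n-3)}{T_1^3}+\frac{2(n-2)}{T_1^2}+\frac3{T_1(T_1+2)}\Big\}.$$
These give $3c_T^2$. The difference is below $0.02$ standard deviations.

## 3 The two tests under a general design

We work under two assumptions.

**(C1)** $\nu_{it}=\sigma_i\varepsilon_{it}$, where the $\varepsilon_{it}$ are i.i.d. with mean $0$, variance $1$ and $E|\varepsilon_{it}|^p<\infty$ for some $p>4$. The variances $s_i=\sigma_i^2$ lie in a fixed compact subset of $(0,\infty)$.

**(C2)** The regressors are nonrandom, $K=o(nT)$, and $\max_i\ell_i\le\bar\ell$ for a constant $\bar\ell<1$.

Regressors independent of the errors are covered by conditioning. Individual observations may have arbitrary leverage.

Let $d=d(s)=\Gamma s$, so that $d_i=E\|\hat\nu_i\|^2/T_1$. Let $Z$ be the array with rows $\hat\nu_i'/\sqrt{T_1d_i}$. Its rows $i$ and $j$ have cross-covariance
$$C_{ij}=\frac1{T_1\sqrt{d_id_j}}\sum_ls_lM_{il}M_{lj}.$$
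Define two linear maps by
$$\phi(Y)=E\,ZYZ'=\big(\operatorname{tr}Y'C_{ij}\big)_{i,j},\qquad\phi^*(X)=E\,Z'XZ=\sum_{i,j}X_{ij}C_{ij}.$$
Starting from $A_0=I_n$ and $B_0=Q$, set
$$A_m=\sum_{j+l=m-1}\phi(B_j)A_l,\qquad B_m=\sum_{j+l=m-1}\phi^*(A_j)B_l,\qquad\Phi_m(s)=\operatorname{tr}A_m.\tag{3.1}$$
This is the moment recursion of operator-valued free probability (Speicher, 1998), or equivalently of the matrix Dyson equation (Ajanki, Erdős and Krüger, 2019).

Write $A=A_1=(\operatorname{tr}C_{ij})$ and $B=B_1=\sum_iC_{ii}$. Both have trace $n$. Using $\operatorname{tr}X\phi(Y)=\operatorname{tr}\phi^*(X)Y$, one finds $\Phi_2=\operatorname{tr}A^2+\operatorname{tr}B^2$ and
$$\Phi_4=\operatorname{tr}A^4+\operatorname{tr}B^4+4\operatorname{tr}A^2\phi(B)+4\operatorname{tr}B^2\phi^*(A)+2\|\phi(B)\|_F^2+2\|\phi^*(A)\|_F^2.\tag{3.2}$$
When $K=0$, only the within transformation is applied, and $A=I$, $B=\tilde cQ$. We write $\Phi_m^w$ for $\Phi_m$ in this case, in agreement with Section 2.2. Put $b_m=\Phi_m(s)-\Phi_m^w$.

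**Theorem 3.1.** *Under (C1), (C2) and SIM-L, for every fixed $m\ge1$,*
$$\operatorname{tr}\hat R^m-\operatorname{tr}R^m=b_m+o_p(1).$$

The term $b_m$ may diverge at any rate $o(n)$. General comparisons with the free model (Bandeira, Boedihardjo and van Handel, 2023; Brailovskaya and van Handel, 2024) do not give an $o(1)$ error for unnormalised traces. Indeed the true error is of order one even when $K=0$. The proof, in Appendices A and B, has two steps. We show that this order-one error does not depend on the design, and then that the same is true of the effect of dividing by the sample variances.

The next theorem characterises the designs that leave the tests unaffected. Define the **design index**
$$\Delta=\|A-I_n\|_F^2+\|B-\tilde cQ\|_F^2.$$

**Theorem 3.2.** *Assume (C1), (C2) and SIM-L.*

*(i) There are constants $C$ and $C_m$ such that*
$$b_2=\Delta,\qquad b_4\ge3\min(1,\tilde c^2)\Delta,\qquad|b_m|\le C_m\Delta,\qquad\Delta\le CK/T.$$

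*(ii) Both $LM_e-\Delta/v_2$ and $PET-b_4/v_4$ converge in law to $N(0,1)$. Hence the following are equivalent:*

- *$LM_e$ is asymptotically standard normal;*
- *$PET$ is asymptotically standard normal;*
- *$\Delta\to0$.*

*These statements hold whenever $K=o(n)$. If they fail, both tests exceed their nominal level along a subsequence. If $\Delta\to\infty$, both reject the true null with probability tending to one.*

The first term of $\Delta$ measures the correlation across units created by the regression. The second measures the covariance it creates across periods. The second term has an analogue in the centring found by Hounyo, Kao and Kim (2026) for serially correlated Gaussian data. When the units have equal variances and equal leverages, $A$ and $B$ are affine functions of the two partial traces of the hat matrix, $T_1\Pi$ and $\sum_iP_{ii}$.

## 4 Design-corrected tests ($LM_d$ and $PET_d$)

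The centring $\Phi_m(s)$ involves $n$ unknown variances. We estimate them without bias by
$$\hat s=\Gamma^{-1}\hat d,\qquad\hat d_i=\|\hat\nu_i\|^2/T_1.$$
This is an estimator of the type introduced by Rao (1970). By (2.1), $\Gamma$ is strictly diagonally dominant when $\bar\ell<1/2$, a condition familiar from Cattaneo, Jansson and Newey (2018). Define
$$LM_d=\frac{\operatorname{tr}\hat R^2-\Phi_2(\hat s)+\omega_2}{v_2},\qquad PET_d=\frac{\operatorname{tr}\hat R^4-\Phi_4(\hat s)+\omega_4}{v_4}.$$

**Theorem 4.1.** *Under (C1), SIM-L, and (C2) with $\bar\ell<1/2$, we have $\Phi_m(\hat s)-\Phi_m(s)=o_p(1)$ for every fixed $m$. Consequently $LM_d$ and $PET_d$ are asymptotically standard normal.*

Now let the error array be $s^{1/2}(I+\Theta)^{1/2}\varepsilon$, with $s$ and $\varepsilon$ as in (C1). Here $I+\Theta$ is a correlation matrix and $\|\Theta\|_1$ is bounded. For normal errors this includes finitely many weak factors. Write $\theta_j=\operatorname{tr}\Theta^j$.

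**Theorem 4.2.** *Suppose that the regressors are nonrandom and $\|\Pi\|\to0$. Under this alternative and SIM-L, both*
$$LM_d-\frac{\theta_2}{v_2}\qquad\text{and}\qquad PET_d-\frac{(6+16c+6c^2)\theta_2+4(1+c)\theta_3+\theta_4}{v_4}$$
*converge in law to $N(0,1)$.*

These shifts do not depend on the design, so the local power is the same as if the errors were observed. The condition on $\Pi$ holds, for instance, with $k=o(T)$ slopes per unit. Some such condition is needed, because time effects absorb a factor with equal loadings.

## 5 Examples

### 5.1 Time effects and group-by-period effects

Split the units into $G=o(n)$ groups of sizes $n_g\ge2$, with a separate time effect for each group, and let the variances be equal. Then $B=\tilde cQ$, and $A_{ij}=-1/(n_g-1)$ for distinct units of group $g$. Hence
$$\Delta=\sum_g\frac{n_g}{n_g-1}.$$
The case $G=1$ is the two-way fixed effects model, for which $LM_e\xrightarrow{D}N(1/(2c),1)$. A nominal 5% test has limiting size 12.6% at $c=1$ and 26% at $c=1/2$. Here $K=T-1$, so the order $K=o(n)$ in Theorem 3.2 cannot be improved.

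### 5.2 Unit-specific slopes

Let each unit have $k=o(T)$ slopes, with centred regressors of full rank, and put $\bar P=n^{-1}\sum_iP_{ii}$. For any variances, $A=I$ and
$$\Delta=\frac{n^2}{(T_1-k)^2}\Big\|\bar P-\frac k{T_1}Q\Big\|_F^2.$$
This agrees with the exact normal mean of Pesaran, Ullah and Yamagata (2008). For fixed $k$, $\Delta\to0$ exactly when the squared canonical correlations between the regressors of different units tend to zero on average.

If the regressors are independent across units and i.i.d. over time, then $EP_{ii}=kQ/T_1$ and $E\Delta=O(k/T)$. This explains the coincidence noted by Li and Yao, and extends it to $k=o(T)$.

If instead all units have the same regressors, then $\Delta=n^2k/\{T_1(T_1-k)\}\sim c^2k$. A single common regressor therefore invalidates both tests. Assumption 4 in the arXiv version of Huang, Li and Yao (2023) admits this case, so a condition across units has to be added there.

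### 5.3 The order $o(nT)$ is sharp

Take $k$ common regressors with unit-specific slopes and normal errors, where $k/T\to\kappa\in(0,1/2)$. Then $\hat R$ has the law of $R$ in a panel with $T-k$ periods. By (2.2), the limiting variance of $\operatorname{tr}\hat R^2$ is $4c^2/(1-\kappa)^2$ rather than $4c^2$. However small $\kappa$ is, no deterministic recentring restores the null limit. The same holds for $LM_d$, since $\Phi_2(\hat s)$ is nonrandom for this design.

## 6 Conclusion

As long as a regression uses a vanishing fraction of the degrees of freedom, it leaves the fluctuations of the LM and PET statistics intact and only moves their centres upwards. The tests are universal over exactly those designs for which $\Delta\to0$, and the displacement can otherwise be estimated and removed.

The results are asymptotic, and finite-sample accuracy has not been examined here. Lagged dependent variables are not covered. When $K$ is proportional to $nT$ the variance can also depend on the design, and that case remains open.

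## Appendix A. Proof of the key comparison

Throughout, $C$ denotes a constant that does not depend on $n$ or $T$.

Choose $\gamma>0$ with $p(1/2-\gamma)>2$. With probability tending to one, $\max|\varepsilon_{it}|\le T^{1/2-\gamma}$. On this event, replacing the $\varepsilon_{it}$ by their truncated and restandardised versions adds a constant to them and rescales them. This changes none of $\hat R$, $R$ and $\Phi_m(\hat s)$, because $\Phi_m$ is homogeneous of degree zero. We may therefore assume that the $\varepsilon_{it}$ are i.i.d. and standardised, with
$$E|\varepsilon_{it}|^p\le C,\qquad|\varepsilon_{it}|\le\rho:=CT^{1/2-\gamma}.$$
Their moments and cumulants $\kappa_q$ of order $q$ are then $O(\rho^{(q-4)_+})$.

Let $\mathcal L$ be a linear operator on arrays such that
$$\|\mathcal L\|\le C,\qquad\eta:=\|\mathcal L-\mathcal I\|_F/T\to0.$$
Put $Z=T^{-1/2}\mathcal L\varepsilon$ and $S=ZZ'$, and suppose that $ES_{ii}=1$ for all $i$. Let $R(\mathcal L)$ be the correlation matrix formed from $S$. Define $\Phi_m(\mathcal L)$ by (3.1) with $B_0=I_T$; when $Z=ZQ$ this gives the same value as $B_0=Q$. An index $0$ marks objects built from $\mathcal L=\mathcal I$ and the same $\varepsilon$.

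**Proposition A.1.** *For every fixed $m$,*
$$\operatorname{tr}R(\mathcal L)^m-\operatorname{tr}R(\mathcal I)^m=\Phi_m(\mathcal L)-\Phi_m(\mathcal I)+o_p(1).$$

### A.1 Preliminary estimates

Index the cells $(i,t)$ by $a$, and write
$$W=\begin{pmatrix}0&Z\\Z'&0\end{pmatrix}=\sum_a\varepsilon_aH_a,\qquad\mathcal S[U]=\sum_aH_aUH_a.$$
The assumptions on $\mathcal L$ give, for every $U$,
$$\sum_a|\operatorname{tr}UH_a|^2\le C\|U\|_F^2/T,\qquad\|H_a\|_F^2\le C/T,\qquad\sum_a\|H_a-H_a^0\|_F^2=2\eta^2T.\tag{A.1}$$
Applying the first bound to each entry of $H_aU$ gives
$$\sum_a\|H_aU\|_F^2\le C\|U\|_F^2.\tag{A.2}$$
By Cauchy–Schwarz, $\mathcal S$ is therefore bounded for the operator and Frobenius norms. By duality it is bounded for the nuclear norm.

The nonzero entries of $\mathcal S$, viewed as a matrix, are those of $\mathcal L\mathcal L'/T$, rearranged and repeated four times. Hence
$$\|\mathcal S\|_F\le C,\qquad\|\mathcal S-\mathcal S_0\|_F\le C\eta.\tag{A.3}$$
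Direct calculation gives
$$\mathcal S_0\begin{bmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{bmatrix}=\frac1T\begin{pmatrix}(\operatorname{tr}U_{22})I_n&U_{21}'\\U_{12}'&(\operatorname{tr}U_{11})I_T\end{pmatrix}.\tag{A.4}$$

Let $\Lambda_0=I$, $\Lambda_1=0$ and $\Lambda_k=\sum_{j+l=k-2}\mathcal S[\Lambda_j]\Lambda_l$. Then $\Lambda_k=0$ for odd $k$, and $\Lambda_{2m}=A_m\oplus B_m$. Induction with (A.3) yields
$$\|\Lambda_k\|\le C,\qquad\|\Lambda_k-\Lambda_k^0\|_F+\|\mathcal S[\Lambda_k]-\mathcal S_0[\Lambda_k^0]\|_F\le C\eta\sqrt T.\tag{A.5}$$

**Lemma A.1.** *For a sufficiently large constant $C$, $P(\|W\|>C)$ is smaller than any power of $1/T$.*

*Proof.* We use the following result of Brailovskaya and van Handel (2024, Section 2.2.1). Let $W$ be a sum of independent centred symmetric $N\times N$ matrices, each of norm at most $L$, and let $G$ be Gaussian with the same covariance. Put $\sigma^2=\|EW^2\|$ and $\sigma_*^2=\sup E(u'Wv)^2$, the supremum being over unit vectors. Then, with probability at least $1-Ne^{-x}$,
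$$\big|\|W\|-\|G\|\big|\le C\big(\sigma_*x^{1/2}+L^{1/3}\sigma^{2/3}x^{2/3}+Lx\big).$$
Here $\sigma\le C$, $\sigma_*^2\le C/T$ and $L\le CT^{-\gamma}$. Take $x=T^{\gamma/2}$. Finally, a union bound over a $1/4$-net of the sphere gives $P(\|G\|>C)\le e^{-T}$. ∎

Since $\|W\|$ is always at most a power of $T$, Lemma A.1 lets us treat powers of $\|W\|$ and $\|W_0\|$ as constants inside the expectations below.

A *word* is a product of a fixed number of factors, each equal to $W$ or to a deterministic matrix of norm at most one. All estimates are uniform in these deterministic factors. Since $E\|W-W_0\|_F^2=2\eta^2T$, every word satisfies
$$E\|X-X^0\|_F^2=o(T).\tag{A.6}$$
We write $\overline X=X-EX$.

**Lemma A.2.** *If $F$ is a polynomial of fixed degree in $\varepsilon$, then*
$$\operatorname{var}F\le C\sum_{q\ge1}\rho^{2(q-2)_+}\sum_aE(\partial_a^qF)^2.$$

*Proof.* By the Efron–Stein inequality it suffices to treat one variable. In that case
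$$\operatorname{var}F\le E\{F(\varepsilon)-F(0)\}^2\le C\sum_{q\ge1}\rho^{2(q-2)_+}F^{(q)}(0)^2.$$
The event $|\varepsilon|\le2$ has probability at least $3/4$. On it, Taylor's formula gives $F^{(q)}(0)^2\le C\sum_{j\ge q}F^{(j)}(\varepsilon)^2$. ∎

**Lemma A.3.**

*(a) For $q\ge2$ and words $X_1,\dots,X_q$, put $\tau_a=\operatorname{tr}(H_aX_1\cdots H_aX_q)$. Then $\sum_aE\tau_a^2=O(T^{2-q})$ and $\sum_aE(\tau_a-\tau_a^0)^2=o(T^{2-q})$.*

*(b) For a word $X$ and deterministic $U$, $\operatorname{var}\operatorname{tr}UX\le C\|U\|_F^2/T$. Hence $E\|\mathcal T[\overline X]\|_F^2\le C\|\mathcal T\|_F^2/T$ for every linear map $\mathcal T$.*

*(c) For even $k$, $\operatorname{var}\operatorname{tr}U(W^k-W_0^k)=o(1)$, uniformly over $U=U_1\oplus0$ with $\|U_1\|\le1$.*

*Proof.* (a) The first claim follows from $|\tau_a|\le C\|H_a\|_F^q$. For the second, change one factor at a time. Each resulting term is at most $CT^{-(q-1)/2}$ times one of
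$$\|H_a-H_a^0\|_F,\qquad\|H_a(X_j-X_j^0)\|_F,\qquad\|H_a^0(X_j-X_j^0)\|_F.$$
By (A.1), (A.2) and (A.6), the expected squares of these sum to $o(T)$.

(b) Apply Lemma A.2. The first derivative is $\operatorname{tr}H_aG$, where $G$ does not depend on $a$ and $\|G\|_F\le C\|U\|_F$. By (A.1) it contributes $C\|U\|_F^2/T$.

A derivative of order $q\ge2$ is a sum of terms $\operatorname{tr}(GH_aG_a)$. Here $G$ is as before, and $G_a$ contains $q-1$ copies of $H_a$. By (A.2), these terms contribute at most $C\rho^{2(q-2)}T^{1-q}\|U\|_F^2\le C\|U\|_F^2/T$. The second claim follows by summing over the coordinates of $\mathcal T[\overline X]$.

(c) By (a), derivatives of order $q\ge2$ contribute $o(1)$ in Lemma A.2. With $G=\sum_{j+l=k-1}W^jUW^l$, the first derivative is
$$\operatorname{tr}H_a(G-G^0)+\operatorname{tr}(H_a-H_a^0)\overline{G^0}+\operatorname{tr}(H_a-H_a^0)EG^0.$$
The first term contributes $o(1)$ by (A.1) and (A.6). The second contributes $O(\eta^2)$ by (b) and (A.1).

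The matrix $EG^0$ is block off-diagonal and invariant under permutations of the periods. It therefore has rank at most two, so $\|EG^0\|_F\le C$. By (A.1), the third term contributes $O(1/T)$. ∎

### A.2 The expectation

**Lemma A.4.** *Let $D_k=EW^k-\Lambda_k$. For even $k$, $\|D_k-D_k^0\|_1\to0$.*

*Proof.* We use the cumulant expansion
$$E\varepsilon f(\varepsilon)=\sum_{q\ge2}\frac{\kappa_q}{(q-1)!}Ef^{(q-1)}(\varepsilon),$$
which is exact for polynomials (see Lytova and Pastur, 2009). Applied to $EW^k=\sum_aE\varepsilon_aH_aW^{k-1}$, it gives $D_0=D_1=0$ and
$$D_k=\sum_{j+l=k-2}\big\{\mathcal S[D_j]\Lambda_l+\mathcal S[\Lambda_j]D_l+\mathcal S[D_j]D_l\big\}+\mathcal E_k,\tag{A.7}$$
where
$$\mathcal E_k=\sum_{j+l=k-2}E\,\mathcal S[\overline{W^j}]\,\overline{W^l}+\sum_{q=3}^k\kappa_q\sum_{j_1+\dots+j_q=k-q}\ \sum_aE\,H_aW^{j_1}\cdots H_aW^{j_q}.$$

*Step 1: $\|D_k\|\le CT^{-1/2}$ for every $k$.* By Lemma A.3(b) and (A.3),
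$$E\|\mathcal S[\overline{W^j}]\|_F^2\le C/T.$$
So the first sum in $\mathcal E_k$ has norm $O(T^{-1/2})$. For unit vectors $u,v$, (A.1) and (A.2) give
$$\sum_a|u'H_aW^{j_1}\cdots H_aW^{j_q}v|\le CT^{1-q/2}\sum_a\|H_au\|\,\|H_aW^{j_q}v\|\le CT^{1-q/2}.$$
Thus $\|\mathcal E_k\|\le CT^{-1/2}$, and the claim follows from (A.7) by induction. In particular, $\|D_k\|_F\le C$.

*Step 2: for even $k$, $\|\mathcal E_k\|_1\le C$ and $\|\mathcal E_k-\mathcal E_k^0\|_1\to0$.*

Consider first the covariance terms, and write $X=W^j$, $Y=W^l$. By Cauchy–Schwarz, $\|E\,\mathcal S[\overline X]\,\overline Y\|_1\le CT^{-1/2}T^{1/2}$. The difference from the reference term is the expectation of
$$(\mathcal S-\mathcal S_0)[\overline X]\,\overline Y+\mathcal S_0[\overline X-\overline{X^0}]\,\overline Y+\mathcal S_0[\overline{X^0}]\,(\overline Y-\overline{Y^0}).$$
The first piece has expected nuclear norm $O(\eta)$, by (A.3) and Lemma A.3(b). The third is $o(1)$, by (A.6). For the second, note that the two diagonal blocks of $W^j$, $j\ge1$, have equal traces, which vanish for odd $j$. Hence (A.4), (A.6) and Lemma A.3(c) give $E\|\mathcal S_0[\overline X-\overline{X^0}]\|_F^2=o(1/T)$. So this piece is also $o(1)$.

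The cumulant terms are block diagonal. It is therefore enough to test them against block diagonal $U$ with $\|U\|\le1$, which produces sums $\kappa_q\sum_aE\tau_a$ as in Lemma A.3(a). For $q\ge4$, that lemma bounds such a sum by $C\rho^{q-4}T^{2-q/2}=O(1)$, and bounds its difference from the reference sum by $o(1)$.

For $q=3$, some exponent $j$ is odd. Rotating the trace, write
$$\tau_a=\operatorname{tr}K_aJ_a,\qquad K_a=H_aX_1H_a,\qquad J_a=X_2H_aX_3,$$
where $X_1$ equals $W^j$ or $W^jU$ and is block off-diagonal. Step 1 and Lemma A.3(b) give $E(u'X_1v)^2\le C/T$ for unit vectors $u,v$. Hence, for deterministic $G_1,G_2$,
$$E\|G_1X_1G_2\|_F^2\le C\|G_1\|_F^2\|G_2\|_F^2/T.\tag{A.8}$$
It follows that $\sum_aE\|K_a\|_F^2\le C/T$. Also $\sum_aE\|J_a\|_F^2\le CT$, so $\sum_aE|\tau_a|\le C$.

For the difference, (A.1), (A.2) and (A.6) give $\sum_aE\|J_a-J_a^0\|_F^2=o(T)$. Moreover,
$$K_a-K_a^0=(H_a-H_a^0)X_1H_a+H_a^0X_1(H_a-H_a^0)+H_a^0(X_1-X_1^0)H_a^0.$$
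By (A.8), the first two pieces contribute $O(\eta^2/T)$ to $\sum_aE\|K_a-K_a^0\|_F^2$. For block off-diagonal $X$ one has $\sum_a\|H_a^0XH_a^0\|_F^2=\|X\|_F^2/T^2$, so the third piece contributes $o(1/T)$. Cauchy–Schwarz now gives $\sum_aE|\tau_a-\tau_a^0|=o(1)$.

*Step 3: induction over even $k$.* We show that $\|D_k\|_1\le C$ and $\|D_k-D_k^0\|_1\to0$.

The products $\mathcal S[D_j]D_l$ in (A.7) tend to zero in nuclear norm, also when $\mathcal L=\mathcal I$. For even $j$, their nuclear norm is at most $C\|D_j\|_1\|D_l\|=O(T^{-1/2})$. For odd $j$, $D_j$ is block off-diagonal, so (A.3) and (A.4) bound it by $(C\eta+1/T)\|D_j\|_F\|D_l\|_F=o(1)$.

The remaining products in (A.7) involve only even indices. With Step 2, this gives $\|D_k\|_1\le C$.

For even $j$, permutation invariance shows that each diagonal block of $D_j^0$ is a linear combination of $I$ and $\mathbf 1\mathbf 1'$. Its multiple eigenvalue is $O(1/T)$, by the nuclear norm bound. Its other eigenvalue is $O(T^{-1/2})$, by Step 1. Thus $\|D_j^0\|_F\le CT^{-1/2}$. Together with (A.3) and (A.5), this gives
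$$\|\mathcal S[D_j]\Lambda_l-\mathcal S_0[D_j^0]\Lambda_l^0\|_1\le C\|D_j-D_j^0\|_1+C\eta,$$
$$\|\mathcal S[\Lambda_j]D_l-\mathcal S_0[\Lambda_j^0]D_l^0\|_1\le C\|D_l-D_l^0\|_1+C\eta.$$
Step 2 completes the induction. ∎

### A.3 Normalisation by the sample variances

Let $\delta=\operatorname{diag}(S)-I$, which has mean zero, and put $r=p/2>2$.

**Lemma A.5.** *We have $\|\delta\|_F=O_p(1)$ and $\|\delta\|=o_p(1)$. Suppose that a possibly random bilinear form on $\mathbb R^n$ satisfies, uniformly in $u$ and $v$,*
$$|f(u,v)|\le O_p(1)\|u\|_2\|v\|_2,\qquad|f(u,v)|\le o_p(T)\|u\|_\infty\|v\|_\infty.$$
*Then $f(\delta,\delta)=o_p(1)$.*

*Proof.* Each $\delta_i$ equals $\varepsilon'G\varepsilon-\operatorname{tr}G$, for some $G\ge0$ of rank at most $T$ with $\|G\|\le C/T$. Lemma B.26 of Bai and Silverstein (2010) gives
$$E|\delta_i|^r\le C\big\{(E\varepsilon_{11}^4\operatorname{tr}G^2)^{r/2}+E|\varepsilon_{11}|^{2r}\operatorname{tr}G^r\big\}\le CT^{-r/2}.$$
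The first two claims follow.

Write $\delta=\delta'+\delta''$, where $\delta'$ keeps the coordinates of modulus at most $LT^{-1/2}$. Then $E\|\delta''\|_2^2\le CL^{2-r}$ and
$$|f(\delta,\delta)|\le L^2o_p(1)+O_p(1)\|\delta''\|_2\|\delta\|_2.$$
Let $T\to\infty$, and then $L\to\infty$. ∎

*Proof of Proposition A.1.* Expand $\operatorname{tr}R(\mathcal L)^m=\operatorname{tr}\{S(I+\delta)^{-1}\}^m$ in $\delta$:
$$\operatorname{tr}R(\mathcal L)^m=\operatorname{tr}S^m-m\operatorname{tr}S^m\delta+f_S(\delta,\delta)+O_p(\|\delta\|\,\|\delta\|_F^2).$$
Here $f_S(u,v)$ is a fixed linear combination of the terms $\operatorname{tr}(S^juS^{m-j}v)$. The remainder is $o_p(1)$. We compare the three other terms with their versions for $\mathcal I$.

By Lemmas A.3(c) and A.4,
$$\operatorname{tr}S^m-\operatorname{tr}S_0^m=\Phi_m(\mathcal L)-\Phi_m(\mathcal I)+o_p(1).$$

Averaging Lemma A.3(c) over diagonal matrices of independent signs gives $\sum_i\operatorname{var}(S^m-S_0^m)_{ii}\to0$. In particular, $\|\delta-\delta_0\|_F=o_p(1)$. Split the diagonals of $S^m-S_0^m$ and of $S_0^m$ into their means $w,w_0$ and their centred parts $\xi,\xi_0$. Then
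$$\operatorname{tr}S^m\delta-\operatorname{tr}S_0^m\delta_0=\operatorname{tr}w\delta+\operatorname{tr}\xi\delta+\operatorname{tr}w_0(\delta-\delta_0)+\operatorname{tr}\xi_0(\delta-\delta_0).$$
The first and third terms are centred. Their variances tend to zero by Lemma A.3(b) and (c), since $\|w\|_F^2=o(T)$ and $\|w_0\|\le C$. The other two are $o_p(1)$, since $\|\xi\|_F=o_p(1)$ and, by Lemma A.3(b), $\|\xi_0\|_F=O_p(1)$.

Finally,
$$|f_{S_0}(\delta,\delta)-f_{S_0}(\delta_0,\delta_0)|\le O_p(1)\|\delta-\delta_0\|_F=o_p(1).$$
By (A.6), the form $f_S-f_{S_0}$ satisfies the conditions of Lemma A.5. Hence $(f_S-f_{S_0})(\delta,\delta)=o_p(1)$. ∎

## Appendix B. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Put
$$\mathcal L(s)=(T/T_1)^{1/2}d^{-1/2}\mathcal Ms^{1/2},\qquad\mathcal L_w=(T/T_1)^{1/2}\mathcal Q.$$
Then $\hat R=R(\mathcal L(s))$ and $R=R(\mathcal L_w)$. By (2.1), the $d_i$ are bounded away from $0$ and $\infty$, and $|d_i-s_i|\le C\ell_i$. Therefore $\|\mathcal L(s)\|\le C$ and
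$$\|\mathcal L(s)-\mathcal L_w\|_F^2\le C\Big(K+T\sum_i\ell_i^2\Big)\le CK,\qquad\|\mathcal L_w-\mathcal I\|_F^2\le Cn.\tag{B.1}$$
Apply Proposition A.1 to both operators and subtract. ∎

*Proof of Theorem 3.2.* Part (ii) follows from part (i), Theorem 3.1 and (2.2). We prove (i).

Since $\operatorname{tr}A=\operatorname{tr}B=n$ and $B=BQ$, we have $b_2=\Delta$. Let $\mathcal S_w$ be the map $\mathcal S$ for $\mathcal L_w$. Then $\Delta=\|(\mathcal S-\mathcal S_w)[I]\|_F^2$. By (B.1) and the argument for (A.3), this is at most $C(n+T)K/T^2$.

*Upper bound on $|b_m|$.* Consider matrices of the forms $\alpha I_n+e$ and $\beta Q+f$, with $f=QfQ$. Require that the scalars and the operator norms be bounded, and that the remainders $e,f$ have Frobenius norm $O(\sqrt\Delta)$ and trace $O(\Delta)$. This class is closed under sums and products. It is also closed under $\phi$, because
$$\phi(\beta Q+f)=\beta I+\{\beta(A-I)+\phi(f)\},\qquad\operatorname{tr}\phi(f)=\tilde c\operatorname{tr}f+\operatorname{tr}(B-\tilde cQ)f.$$
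The same argument applies to $\phi^*$. The scalars follow the recursion (3.1) for $K=0$. Hence $\operatorname{tr}A_m=\Phi_m^w+O(\Delta)$.

*Lower bound on $b_4$.* We use the Jensen argument familiar from Sidorenko's inequality for trees. Let $(\alpha_i,u_i)$ be the eigenpairs of $A$, and let $(\beta_t,g_t)$, $t\le T_1$, be those of $B$ on $\mathbf 1^\perp$. The weights $w_{it}=E(u_i'Zg_t)^2$ have row sums $\alpha_i$, column sums $\beta_t$ and total $n$. Two uses of Jensen's inequality give
$$\frac1n\operatorname{tr}A^2\phi(B)=\frac1n\sum_{i,t}w_{it}\alpha_i^2\beta_t\ge\exp\Big\{\frac2n\sum_i\alpha_i\log\alpha_i+\frac1n\sum_t\beta_t\log\beta_t\Big\}\ge\tilde c.$$
In the same way, $\operatorname{tr}B^2\phi^*(A)\ge n\tilde c^2$. By Cauchy–Schwarz,
$$\|\phi(B)\|_F^2\ge(\operatorname{tr}B^2)^2/n\ge n\tilde c^2,\qquad\|\phi^*(A)\|_F^2\ge(\operatorname{tr}A^2)^2/T_1\ge n\tilde c.$$
Finally, $x^4\ge1+4(x-1)+3(x-1)^2$ for $x\ge0$, so
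$$\operatorname{tr}A^4\ge n+3\|A-I\|_F^2,\qquad\operatorname{tr}B^4\ge n\tilde c^3+3\tilde c^2\|B-\tilde cQ\|_F^2.$$
Inserting these six bounds in (3.2) gives the claim. ∎

## Appendix C. Proof of Theorem 4.1

By (2.1), row $i$ of $\Gamma$ is diagonally dominant with margin $(1-\ell_i)(1-2\ell_i)$. As $\Gamma$ is symmetric, $\Gamma^{-1}$ is bounded on $\ell^\infty$, $\ell^1$ and $\ell^2$. With $\delta$ formed from $\mathcal L(s)$,
$$h:=\hat s-s=\Gamma^{-1}(d_i\delta_i)_{i\le n},\qquad\|h\|_\infty=o_p(1).$$

Fix a small $\epsilon_0>0$, and let $z$ range over the complex polydisc $\|z-s\|_\infty<\epsilon_0$. The real parts of $z_i$ and $d_i(z)$ stay bounded away from zero, so $\mathcal L(z)$ is holomorphic. It still satisfies $\|\mathcal L(z)\|\le C$ and (B.1). The deterministic bounds (A.1)–(A.5) hold for complex $\mathcal L$, with transposes in place of adjoints. Consequently $\psi(z)=\Phi_m(z)-\Phi_m(\mathcal I)$ satisfies, uniformly in $z$,
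$$|\psi(z)|\le C\sqrt{n+K}=o(T).\tag{C.1}$$

Next let $E_i=\operatorname{diag}(\Gamma_{li}/d_l(z))_{l\le n}\oplus0$, so that $\|E_i\|_1\le C$. Differentiating with respect to $z_i$ gives
$$(\partial_i\mathcal S)[U]=z_i^{-1}\sum_tH_{(i,t)}UH_{(i,t)}-\tfrac12\big\{E_i\mathcal S[U]+\mathcal S[E_iU+UE_i]+\mathcal S[U]E_i\big\}.$$
The right side has nuclear norm at most $C\|U\|$. By induction $\|\partial_i\Lambda_k\|_1\le C$, and so
$$|\partial_i\psi(z)|\le C.\tag{C.2}$$

Apply Cauchy's estimates on the polydisc of half the radius. From (C.1),
$$\|\nabla\psi\|_1=o(T),\qquad|\nabla^2\psi[u,v]|\le o(T)\|u\|_\infty\|v\|_\infty.$$
From (C.2), the absolute row sums of the symmetric matrix $\nabla^2\psi$ are bounded, so $\|\nabla^2\psi\|\le C$. Also $\|\nabla\psi\|_2^2\le\|\nabla\psi\|_1\|\nabla\psi\|_\infty=o(T)$.

With probability tending to one, Taylor's formula gives
$$\Phi_m(\hat s)-\Phi_m(s)=\nabla\psi(s)'h+\tfrac12\nabla^2\psi(\tilde s)[h,h]$$
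for some $\tilde s$ between $s$ and $\hat s$. The linear term equals $\operatorname{tr}U\delta$ for a deterministic diagonal $U$ with $\|U\|_F^2=o(T)$. It is centred, and its variance is $o(1)$ by Lemma A.3(b). The quadratic term is $o_p(1)$ by Lemma A.5. The normal limits now follow from Theorem 3.1 and (2.2). ∎

## Appendix D. Proof of Theorem 4.2

Put $\lambda=\|\Pi\|$. Since $\ell_i\le\lambda\to0$, (C2) holds with $\bar\ell<1/2$ for large $T$. Write $X\approx Y$ when $\|X-Y\|_1\to0$, and put $\tau(Y)=\operatorname{tr}(QY)/T_1$. The symbols $d,\phi,A_m,\dots$ keep their meanings under the null. An index $\Theta$ marks their versions under the alternative, with $d^\Theta=E\hat d$.

*Step 1: the maps.* Let $\mathcal K=d^{-1/2}\mathcal Ms^{1/2}$. We have $\sum_t\|\mathcal P(ue_t')\|_F^2=T_1u'\Pi u$ and $|d_i-s_i|\le C\lambda$. Hence, for unit vectors $u$,
$$\sum_t\|(\mathcal K-\mathcal Q)(ue_t')\|_F^2\le C\lambda T,\tag{D.1}$$
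and the same holds for $\mathcal K'$. The bound for $\mathcal K'$ says that, under the null, $E\|Z'u-T_1^{-1/2}Q\varepsilon'u\|^2\le C\lambda$. By Cauchy–Schwarz and duality,
$$\|\phi(Y)-\tau(Y)I\|\le C\sqrt\lambda\,\|Y\|,\qquad\|\phi^*(X)-(\operatorname{tr}X)Q/T_1\|_1\le C\sqrt\lambda\,\|X\|_1.\tag{D.2}$$

Write $\Theta=\sum_k\vartheta_ku_ku_k'$ and $G_{kt}=T_1^{-1/2}\mathcal K(u_ke_t')$. For the moment, normalise the residuals by $d$ rather than $d^\Theta$. The alternative then adds $\sum_{k,t}\vartheta_kG_{kt}YG_{kt}'$ to $\phi(Y)$, and $\sum_{k,t}\vartheta_kG_{kt}'XG_{kt}$ to $\phi^*(X)$. By (D.1) and $\sum_k|\vartheta_k|\le C$, for $X,Y$ of bounded norm,
$$\phi_\Theta(Y)\approx\phi(Y)+\tau(Y)\Theta,\qquad\phi_\Theta^*(X)\approx\phi^*(X)+\operatorname{tr}(X\Theta)Q/T_1.\tag{D.3}$$
Take $Y=Q$ and read off the diagonal. Since $\Theta_{ii}=0$, this gives $\|d^\Theta-d\|_1\to0$. So (D.3) remains true with the normalisation $d^\Theta$.

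*Step 2: reduction.* The operator $(d/d^\Theta)^{1/2}\mathcal L(s)(I+\Theta)^{1/2}$ satisfies the conditions of Proposition A.1. The vector $s^*=\Gamma^{-1}d^\Theta$ satisfies $\|s^*-s\|_1\to0$. Expanding around $s^*$ as in Appendix C, and then using (C.2), we get $\Phi_m(\hat s)=\Phi_m(s)+o_p(1)$. Therefore
$$\operatorname{tr}\hat R^m-\Phi_m(\hat s)=\{\operatorname{tr}R(\mathcal L_w)^m-\Phi_m^w\}+\{\Phi_m^\Theta-\Phi_m(s)\}+o_p(1).$$
The first bracket obeys (2.2). It remains to evaluate the second.

*Step 3: the shift does not depend on the design.* Consider pairs of matrices of bounded norm.

- An $n\times n$ pair $(X^\Theta,X)$ has type $(\alpha,F)$ if $\|X-\alpha I\|\to0$ and $X^\Theta\approx X+F$, with $\|F\|_1$ bounded.
- A $T\times T$ pair $(Y^\Theta,Y)$, supported on $\mathbf 1^\perp$, has type $(\beta,\zeta)$ if $\|Y-\beta Q\|_F=o(\sqrt T)$ and $Y^\Theta\approx Y+\zeta Q/T_1$, with $\zeta$ bounded.

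Types add under sums. Under products they combine as
$$(\alpha_1\alpha_2,\ \alpha_1F_2+\alpha_2F_1+F_1F_2)\qquad\text{and}\qquad(\beta_1\beta_2,\ \beta_1\zeta_2+\beta_2\zeta_1).$$
By (D.2), (D.3) and $\Delta=o(T)$, the pairs of maps $(\phi_\Theta,\phi)$ and $(\phi_\Theta^*,\phi^*)$ act by
$$(\beta,\zeta)\mapsto(\beta,\ \beta\Theta+\zeta I/T_1),\qquad(\alpha,F)\mapsto\big(\tilde c\alpha,\ \operatorname{tr}F+\operatorname{tr}F\Theta\big).$$
None of these rules involves the design. So $(A_m^\Theta,A_m)$ has a type $(\alpha_m,F_m)$ that is the same for all designs, and $\Phi_m^\Theta-\Phi_m(s)=\operatorname{tr}F_m+o(1)$.

We may therefore compute the shift with $K=0$. In that case $A^\Theta=I+\Theta$ and $B^\Theta=\tilde cQ$, with
$$\phi_\Theta(B^\Theta)=\tilde c(I+\Theta),\qquad\phi_\Theta^*(A^\Theta)=(n+\theta_2)Q/T_1.$$
The shift is $\theta_2$ for $m=2$. For $m=4$, formula (3.2) gives $(6+16c+6c^2)\theta_2+4(1+c)\theta_3+\theta_4+o(1)$. ∎
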